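# THE BIT COST OF COMMON VARIATIONAL INCLUSIONS IN HIGH DIMENSION: AN EXACT RATE FOR GAUSSIAN AFFINE PROBLEMS AND THE OPTIMAL ORDER IN GENERAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N\ge2$ processors holds a monotone inclusion in $\mathbb R^d$, and they seek a common solution by writing bits on a shared board. Interaction, randomness and local computation are unrestricted. Suppose first that they hold equal shares of $\alpha d$ independent Gaussian linear equations, where $0<\alpha<1$. For fixed $N,\alpha,\varepsilon$ and $d\to\infty$, we prove that computing the minimum-norm solution to relative error $\varepsilon$ takes
$$\Big(\frac{N-\alpha}{1-\alpha}\log_2\frac1\varepsilon+o(1)\Big)d$$
bits. Below this rate the success probability of every protocol tends to zero. The rate is attained by a multi-step inertial projection algorithm with a farthest-point rule. We then consider arbitrary monotone inclusions with a common solution within distance $R$ of the starting point. For $\varepsilon\le R/300$ and $d$ large in terms of $N$ and $R/\varepsilon$, the randomized cost of finding a point within $\varepsilon$ of each solution set is $\Theta(d\min\{\sqrt N R/\varepsilon,\,R^2/\varepsilon^2\})$ bits.

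**Keywords.** Common variational inclusion; Communication complexity; Multi-step inertia; Parallel algorithm; Random projection.

## 1. Introduction

Let $H=\mathbb R^d$ with its Euclidean structure. The common variational inclusion (CVI) problem is to
$$\text{find } u^*\in\Omega=\bigcap_{i=1}^N\Omega_i,\qquad \Omega_i=(F_i+A_i)^{-1}(0), \tag{1.1}$$
where each $F_i:H\to H$ is monotone and Lipschitz continuous and each $A_i:H\to2^H$ is maximal monotone. Normal cones $A_i=N_{K_i}$ give the common variational inequalities of Censor *et al.* [7]. The choice $A_i=0$, $F_i(x)=G_i^T(G_ix-c_i)$ gives a linear system whose rows are divided among $N$ owners.

Following the parallel hybrid method of Hieu [16], Li, Dong and Gibali [17] proposed an algorithm of the form
$$\begin{cases}v_n=u_n+\sum_{k=0}^s\theta_{k,n}(u_{n-k}-u_{n-k-1}),\\ y_n^i=\text{a contraction step for the $i$th inclusion, taken from }v_n,\\ i_n=\arg\max_i\|y_n^i-u_n\|,\\ u_{n+1}=P_{S_n}u_0,\end{cases}$$
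where $S_n$ is an intersection of two half-spaces built from the selected candidate and the current iterate. They proved that $u_n\to P_\Omega u_0$ for all bounded inertial parameters, and their experiments use negative ones.

Two features of this design reduce what the processors have to exchange. Only the farthest candidate enters the update, and inertia is meant to reduce the number of updates. A convergence theorem cannot say how good these choices are. For that one needs to know how much *any* parallel method must communicate.

Tsitsiklis and Luo [23] posed this question for convex minimization. Their lower bound and that of Alistarh and Korhonen [2] hold for arbitrary protocols, but they do not reflect ill-conditioning; the dependence on the condition number is left open in [2]. The lower bounds in [14, 24] concern exact solutions, multiplicative error or the bit length of the data. Dagan, Kur and Shamir [11] studied random subspaces like ours, for one-way communication. The bounds in [3, 13, 22] do reflect conditioning, but they restrict the algorithm to linear-span updates or matrix-vector queries. Exact constants under unlimited interaction are known for few problems, a notable one being set disjointness [6].

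We prove two results for unrestricted protocols in high dimension.

* For evenly divided Gaussian systems with $\alpha d$ equations, $0<\alpha<1$, each binary digit of relative accuracy in $P_\Omega0$ costs exactly $(N-\alpha)/(1-\alpha)$ bits per coordinate as $d\to\infty$ (Theorem 3.5). The optimal algorithm has both features of [17]. Each processor applies inertia $-1$ to its own past steps and $\alpha/(N-\alpha)$ to those of the others.
* For general CVIs, $\varepsilon\le R/300$ and sufficiently large $d$, coming within $\varepsilon$ of every $\Omega_i$ costs $\Theta(d\min\{\sqrt NR/\varepsilon,R^2/\varepsilon^2\})$ bits, with absolute constants (Theorem 3.6).

The main step is Proposition 3.3. It extracts from an arbitrary protocol an ordered orthonormal family in which every vector has one owner and looks freshly sampled to all other processors. A determinant inequality then gives the exact rate.

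Section 2 defines the model and collects tools. Section 3 contains the algorithms and proofs. Section 4 evaluates the rate in some examples, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $T|_E$ for the compression of an operator $T$ to a subspace $E$. The starting point is $u_0=0$. All maps are assumed measurable.

**Definition 2.1.** In a *protocol*, processor $i$ knows only its own input and a public random string independent of the inputs. The string and the bits already on the board determine who writes next. The new bit is any function of the writer's input, the string and the board. The output is a function of the string and the final board. The *cost* is the largest possible number of bits written.

Private randomness can be included in the public string. If the inputs are independent and the string is fixed, conditioning on the board conditions each input on an event of its own. The inputs therefore remain independent, and a new bit changes only the law of its writer's input.

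**Definition 2.2.** Fix $N\ge2$ and $\alpha\in(0,1)$, and put
$$q=\frac\alpha N,\quad \eta=1-\alpha,\quad \lambda^2=\frac q{1-q},\quad \Lambda^2=(N-1)\lambda^2,\quad \kappa=\frac{N-\alpha}{1-\alpha}.$$
In the *Gaussian problem*, processor $i$ holds $G_i\in\mathbb R^{n\times d}$ and $c_i\in\mathbb R^n$, where $n=\lfloor qd\rfloor$ and all entries are independent standard normal variables. We set $\Omega_i=\{x:G_ix=c_i\}$, $b_i=P_{\Omega_i}0$ and $\bar u=P_\Omega0$.

Note that $1-\Lambda^2=\eta/(1-q)=N/\kappa$. Limits of random quantities are taken in probability as $d\to\infty$.

**Lemma 2.3.** *We have $\|b_i\|^2\to\lambda^2$ and $\|\bar u\|^2\to\alpha/\eta$. With probability tending to one, every $x\in\mathbb R^d$ satisfies*
$$\|x-\bar u\|^2\le\|x\|^2-\|\bar u\|^2+\frac{16}\eta\|\bar u\|\Big(\sum_i\operatorname{dist}(x,\Omega_i)^2\Big)^{1/2}. \tag{2.1}$$

*Proof.* The minimum-norm solution of $M\le d$ Gaussian equations has squared norm distributed as $\chi^2_M/\chi^2_{d-M+1}$ [20, Theorem 3.2.12]. This gives both limits.

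By [12, Theorem II.13], with probability tending to one each $\|G_i\|\le2\sqrt d$, and the stacked matrix has smallest singular value at least $(1-\sqrt\alpha)\sqrt d/2\ge\eta\sqrt d/4$. Then $\operatorname{dist}(x,\Omega)\le(8/\eta)(\sum_i\operatorname{dist}(x,\Omega_i)^2)^{1/2}$. Since $\bar u\perp\Omega-\bar u$, we have $|\langle x-\bar u,\bar u\rangle|\le\|\bar u\|\operatorname{dist}(x,\Omega)$, and (2.1) follows. □

Let $\Pi_i$ be the projection onto the row space of $G_i$, and let $Z_i=(qI-\Pi_i)/(1-q)$. A product $Z_{j_1}\cdots Z_{j_\ell}$, possibly empty, is a *reduced word* if adjacent indices differ. Independent uniformly distributed projections are asymptotically free, and the normalized traces of $Z_i$ and $Z_i^2$ tend to $0$ and $\lambda^2$. This gives the following standard fact.

**Lemma 2.4.** [10, 25] *For fixed reduced words $W,W'$, the quantity $d^{-1}\operatorname{tr}(W^TW')$ tends to $\lambda^{2\ell}$ if they are the same word of length $\ell$, and to $0$ otherwise.*

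Write $\mathbb R^{d+1}=\mathbb Re\oplus\mathbb R^d$ with $\|e\|=1$. Let $Q_i$ be the projection onto the row space of $[-c_i,G_i]$. It is uniformly distributed among projections of rank $n$, and
$$x\in\Omega_i\iff Q_i(e+x)=0.$$
Put $q_d=n/(d+1)$ and
$$\varphi(t)=q\ln\frac qt+(1-q)\ln\frac{1-q}{1-t},\qquad 0<t<1.$$
This function is convex and nonnegative, with $\varphi'(t)=(t-q)/(t(1-t))$.

**Lemma 2.5.** (a) *For every event $\mathcal A$ of positive probability,*
$$\|\mathbb E[Q_i\mid\mathcal A]-q_dI\|_2^2\le\frac6d\ln\frac1{\mathbb P(\mathcal A)}.$$
(b) *For deterministic subspaces $E$ of bounded dimension and bounded $a\ge0$, uniformly,*
$$\mathbb P\big(\operatorname{tr}\varphi(Q_i|_E)\ge a\big)\le e^{-ad/2+o(d)}.$$

*Proof.* (a) Let $G=[-c_i,G_i]$. Rotational invariance gives $\mathbb E[G^TG\mid Q_i]=(d+1)Q_i$. For symmetric $\Gamma$ with $\|\Gamma\|\le1/4$, Jensen's inequality yields
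$$\ln\mathbb Ee^{(d+1)\operatorname{tr}\Gamma Q_i}\le-\frac n2\ln\det(I-2\Gamma)\le n\operatorname{tr}\Gamma+2n\|\Gamma\|_2^2.$$
With $X=\mathbb E[Q_i\mid\mathcal A]-q_dI$, the left side is at least $\ln\mathbb P(\mathcal A)+n\operatorname{tr}\Gamma+(d+1)\operatorname{tr}\Gamma X$. Take $\Gamma=X/4$ and use $q_d\le1/2$.

(b) Let $k=\dim E$. The compression has the matrix beta density [20, Section 3.3], proportional to
$$\det(C)^{(n-k-1)/2}\det(I-C)^{(d-n-k)/2},\qquad 0\prec C\prec I.$$
Both $-\ln\det C$ and $-\ln\det(I-C)$ are $O(1+\operatorname{tr}\varphi(C))$. The density is therefore proportional to $\exp(-(d/2+O(1))\operatorname{tr}\varphi(C)+O(1))$. The integral of this expression is at least $e^{-o(d)}$, because $\varphi(q)=0$. The domain has finite volume, so the claim follows. □

**Lemma 2.6.** *Let $L_1,\dots,L_N:V\to V'$ be linear maps between Euclidean spaces, with $\|L_iL_j^T\|\le\gamma$ for $i\ne j$, where $\gamma>0$. There are mutually orthogonal projections $O_j$ with sum $I$ such that $\|L_j(I-O_j)\|^2\le5N\gamma$.*

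*Proof.* Start with $R_0=I$. Let $O_k$ be the spectral projection of $R_{k-1}L_k^TL_kR_{k-1}$ for $(4N\gamma,\infty)$, and put $R_k=R_{k-1}-O_k$. We claim that $\|L_iR_kL_j^T\|\le(1+k/N)\gamma$ for distinct $i,j>k$. If this holds for $k-1$, then for $j>k$,
$$\|L_jO_k\|\le\frac{\|L_jR_{k-1}L_k^T\|}{\sqrt{4N\gamma}}\le\sqrt{\gamma/N},$$
which gives the claim for $k$. Hence
$$\|L_j(I-O_j)\|^2\le\sum_{k<j}\|L_jO_k\|^2+\|L_jR_j\|^2\le\gamma+4N\gamma.$$
Finally, add $R_N$ to $O_N$. □

## 3. Main Results

### 3.1. An inertial algorithm for the Gaussian problem

**Algorithm 1**

**Step 0.** Fix $\beta\in(0,1)$. Set $u_0=0$, $D_0^i=\lambda^2$ for all $i$, and $k=0$.

**Step 1.** Processor $i$ computes
$$v_k^i=u_k+\sum_{l<k}\theta_l^i(u_{l+1}-u_l),\qquad g_k^i=P_{\Omega_i}(v_k^i)-u_k,$$
where $\theta_l^i=-1$ if $i_l=i$ and $\theta_l^i=\lambda^2$ otherwise.

**Step 2.** Let $i=i_k$ be the first index maximizing $D_k^i$. With a fresh $\xi_k\sim\mathcal N(0,I/d)$, processor $i$ publishes
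$$m_k=\beta g_k^i+\sqrt{\beta(1-\beta)D_k^i}\;\xi_k.$$

**Step 3.** Set
$$u_{k+1}=u_k+m_k,\qquad D_{k+1}^i=(1-\beta)D_k^i,\qquad D_{k+1}^j=D_k^j+\lambda^2\beta D_k^i\quad(j\ne i).$$
Increase $k$ and return to Step 1.

The numbers $D_k^i$ and $i_k$ are deterministic. The next lemma shows that Step 2 asymptotically selects the farthest candidate. The inertial parameters make the operators in the recursion asymptotically traceless, a device familiar from approximate message passing [18]. The messages will be encoded in the proof of Theorem 3.5.

**Lemma 3.1.** *Let $S_k=\sum_iD_k^i$. For each fixed $k$,*
$$\|g_k^i\|^2\to D_k^i,\qquad \frac{\|u_k-\bar u\|^2}{\|\bar u\|^2}\to\frac{S_k}{S_0}\le e^{-\beta k/\kappa}.$$

*Proof.* Since $P_{\Omega_j}y=b_j+(I-\Pi_j)y$, we have
$$g_0^j=b_j,\qquad g_{k+1}^{i_k}=g_k^{i_k}-m_k,\qquad g_{k+1}^j=g_k^j+Z_jm_k\quad(j\ne i_k). \tag{3.1}$$
Call $b_j$ a seed of type $j$ and $\xi_l$ a seed of type $i_l$. Applying $Z_j$ to an expression of type different from $j$ produces an expression of type $j$. By (3.1), $g_k^j$ is a linear combination of expressions of type $j$ with deterministic coefficients. So is $m_k$, with $j=i_k$.

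We claim that distinct expressions are asymptotically orthogonal, and that each application of $Z_j$ multiplies the limiting norm by $\lambda$. By rotational invariance we may write $b_j=\|b_j\|\Pi_j\xi^j/\|\Pi_j\xi^j\|$ with independent $\xi^j\sim\mathcal N(0,I/d)$. Inner products of expressions with different seeds then tend to zero. Those with the same seed reduce to normalized traces, so Lemma 2.4 applies. For the seed $b_j$, use $\Pi_j=qI-(1-q)Z_j$ to get
$$d^{-1}\operatorname{tr}(\Pi_jW^TW')=q\,d^{-1}\operatorname{tr}(W^TW')+o(1)$$
when neither word ends in $Z_j$. This proves the claim.

In the limiting inner product, we show by induction that $m_0,\dots,m_{k-1},g_k^1,\dots,g_k^N$ are orthogonal and $\|g_k^j\|^2=D_k^j$. Let $i=i_k$. The vector $m_k$ is orthogonal to the earlier messages, and
$$\|m_k\|^2=\langle m_k,g_k^i\rangle=\beta D_k^i.$$
Thus $g_{k+1}^i$ is orthogonal to $m_0,\dots,m_k$ and has squared norm $D_{k+1}^i$.

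For $j\ne i$, the earlier vectors of type $j$ are combinations of seeds and of vectors $Z_jm_l$ with $l<k$ and $i_l\ne j$. All of these are orthogonal to $Z_jm_k$, whose squared norm is $\lambda^2\beta D_k^i$. Vectors of different types are orthogonal, so the induction is complete.

By the choice of $i_k$,
$$S_{k+1}=S_k-(1-\Lambda^2)\beta D_k^{i_k}\le(1-\beta/\kappa)S_k.$$
For $l\ge k$, orthogonality gives $\|u_l-u_k\|^2\to(S_k-S_l)/(1-\Lambda^2)$. Also $S_0/(1-\Lambda^2)=\alpha/\eta$ and $\operatorname{dist}(u_l,\Omega_j)\le\|g_l^j\|$. Hence (2.1) gives $\|u_l-\bar u\|^2\le O(\sqrt{S_l})+o(1)$. Let $d\to\infty$ and then $l\to\infty$. □

### 3.2. The structure of an arbitrary protocol

**Definition 3.2.** A *triangular system* consists of

* orthonormal vectors $e_0=e,e_1,\dots,e_m$ in $\mathbb R^{d+1}$, with span $E$;
* an owner in $\{1,\dots,N\}$ for each index $s\ge1$, the index $0$ having no owner;
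* symmetric operators $0\prec C_j\prec I$ on $E$ such that
$$\langle e_{s'},C_je_s\rangle=q\,\delta_{s's}\quad\text{whenever $s'\le s$ and $j$ does not own $s$.} \tag{3.2}$$

**Proposition 3.3.** *Fix $0<r_0\le r_1$ and $\zeta\in(0,1)$. For all sufficiently large $d$, the following holds for every protocol of cost at most $r_1d$ on the Gaussian problem. Given the random string, let $x\in\mathbb R^d$ be determined by the first $\lfloor r_0d\rfloor$ bits and $x'\in\mathbb R^d$ by all the bits. With probability at least $1-\zeta$, there are a triangular system and an initial span $E'=\operatorname{span}(e_0,\dots,e_{m_0})$ such that*

(i) *$x\in E'$ and $x'\in E$;*

(ii) *$\|C_j-Q_j|_E\|\le\zeta$ for every $j$;*

(iii) *$\sum_j\operatorname{tr}\varphi(C_j|_{E'})\le2r_0\ln2+\zeta$.*

*Proof.* Fix the random string and pad the protocol to $B=\lfloor r_1d\rfloor$ bits. Put $t_0=\lfloor r_0d\rfloor$ and $h=6r_1+1$. We choose $\tau>0$ small, then $\rho>0$ small in terms of $\tau$, and then $d$ large. All estimates are uniform in the protocol. There are five steps.

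**Step 1.** *A few extra bits make all conditional variances small.*

We use the pinning idea of [19, 21]. Let $\sigma=d^{-1/8}$. Suppose processor $j$ has just written an original bit. As long as there are unit vectors $y,z$ with
$$\operatorname{Var}(\langle y,Q_jz\rangle\mid\text{board})>\sigma^2,$$
choose such a pair as a function of the board. Processor $j$ then writes an extra bit saying whether $\langle y,Q_jz\rangle$ exceeds its conditional mean.

The matrices $X_j=\mathbb E[Q_j\mid\text{board}]-q_dI$ are martingales of operator norm at most one. The variable $\langle y,Q_jz\rangle$ ranges in an interval of length at most one, so its mean absolute deviation is at least its variance. Each extra bit therefore increases the conditional expectation of $\|X_j\|_2^2$ by at least $\sigma^4$.

Truncate the enlarged protocol at any finite length, and let $S$ count its extra bits. The entropy of a binary prefix code is at most its mean length. Thus Lemma 2.5(a) gives
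$$\sigma^4\,\mathbb ES\le\mathbb E\sum_j\|X_j\|_2^2\le\frac6d(B+\mathbb ES).$$
Hence $\mathbb ES=O(\sqrt d)$, and the same holds without truncation.

Let *time $t$* be the moment after the $t$th original bit and its extra bits. At each such time, all the conditional variances above are at most $\sigma^2$, for every processor. This holds also at time $0$, where they are $O(1/d)$. Put $Y_j(t)=X_j(t+1)-X_j(t)$. Only the writer's increment can be nonzero, and
$$\mathbb E\sum_{j,t}\|Y_j(t)\|_2^2=\mathbb E\sum_j\|X_j(B)\|_2^2\le h. \tag{3.3}$$

Let $\mathcal A_j(t)$ be the event on which input $j$ is conditioned at time $t$. By Kraft's inequality, the boards at time $t$ whose probability is below $2^{-\text{length}}e^{-\sqrt d}$ have total probability at most $e^{-\sqrt d}$. So, with probability $1-o(1)$,
$$\sum_j\ln\frac1{\mathbb P(\mathcal A_j(t))}\le t\ln2+o(d),\qquad t\in\{t_0,B\}. \tag{3.4}$$

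**Step 2.** *The board determines a small increasing family of subspaces.*

Set $E_0=\mathbb Re$. Obtain $E_t$ from $E_{t-1}$ by adjoining, for as long as possible, unit vectors $f$ orthogonal to the current space with $\max_j\|X_j(t)f\|>\rho$. Also adjoin $x$ at time $t_0$ and $x'$ at time $B$. Let $P_t$ be the projection onto $E_t$. Then
$$\|X_j(t)(I-P_t)\|\le\rho. \tag{3.5}$$

By the martingale property, each adjoined $f$ contributes at least $\rho^2$, in conditional expectation, to $\sum_j\|X_j(B)\|_2^2$. These vectors are orthonormal, so $\mathbb E\dim E_B\le3+h/\rho^2$. Thus $\dim E_B\le\bar m:=\rho^{-3}$ with probability $1-O(\rho)$. Below, a prime on a sum or supremum restricts it to times with $\dim E_t\le\bar m$.

List an orthonormal basis $f_1,f_2,\dots$ of $E_B$ in order of appearance. At the first time when $f_a$ and $f_b$ are both present, $\langle f_a,Q_jf_b\rangle$ has conditional variance at most $\sigma^2$. This bounds the total variance of all later changes of its conditional mean, including the final change to its true value. Summing over $a,b\le\bar m$, and using Doob's inequality for the second assertion, gives
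$$\mathbb E{\sum_t}'\|P_tY_j(t)P_t\|_2^2\le\bar m^2\sigma^2,\qquad {\sup_t}'\|P_t(Q_j-qI-X_j(t))P_t\|_2\to0. \tag{3.6}$$

**Step 3.** *Different processors use almost orthogonal new directions.*

For $i\ne j$, consider the martingale
$$M_{ij}(t)={\sum_{s<t}}'P_sY_i(s)X_j(s).$$
Insert $P_s+(I-P_s)$ before $X_j(s)$. By (3.3), (3.5) and (3.6),
$$\mathbb E\|M_{ij}(B)\|_2^2\le2\bar m^2\sigma^2+2\rho^2h.$$
By Doob's inequality, $\|M_{ij}(t)\|\le\sqrt\rho$ for all $t$ and all $i\ne j$, with probability $1-O(\rho)-o(1)$.

We work on the event where this bound and (3.4) hold, $\dim E_B\le\bar m$, and the suprema in (3.6) are at most $\rho^2$. Put
$$E=E_B,\qquad E'=E_{t_0},\qquad T_j=P_B(Q_j-qI)P_B.$$
Lemma 2.5(a), (3.4) and (3.6) give $\sum_j\|T_j\|_2^2\le h$.

Only one processor moves at a time, so the increment of $X_iX_j$ is $Y_iX_j+X_iY_j$. Since $P_t\le P_s$ for $s\ge t$, the bounds on $M_{ij}$ and $M_{ji}$ imply
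$$\|P_t\big(X_i(B)X_j(B)-X_i(t)X_j(t)\big)P_t\|\le4\sqrt\rho.$$
By (3.5) and (3.6), $P_tX_i(B)X_j(B)P_t$ is within $3\rho^2$ of $P_tT_iT_jP_t$. Likewise $P_tX_i(t)X_j(t)P_t$ is within $3\rho^2$ of $P_tT_iP_tT_jP_t$. Therefore
$$\|P_tT_i(I-P_t)T_jP_t\|\le5\sqrt\rho\qquad(i\ne j). \tag{3.7}$$
If $j$ does not write between times $t$ and $t+1$, then $X_j(t+1)=X_j(t)$, and so
$$\|P_{t+1}T_j(P_{t+1}-P_t)\|\le2\rho. \tag{3.8}$$
Also $|\langle e,T_je\rangle|\le\rho^2$, since $X_j(0)=0$.

**Step 4.** *Construction of the triangular system.*

For a time interval $[t,t']$, write $\Delta=P_{t'}-P_t$. Call the interval *quiet* if $\|\Delta T_j\Delta\|\le\tau$ for every $j$. Starting at $0$, alternately take a maximal quiet interval, possibly of length zero, and a single step. The union of each such pair carries a diagonal block of some $T_j$ with norm above $\tau$. There are thus at most $h/\tau^2$ pairs. After a further cut at $t_0$, we have at most $J=2h/\tau^2+2$ pieces.

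On a single-step piece, assign all of $\operatorname{ran}\Delta$ to the writer. On a quiet piece, put $L_j=P_tT_j\Delta$. Applying (3.7) at $t$ and $t'$ gives $\|L_iL_j^T\|\le10\sqrt\rho$ for $i\ne j$. Lemma 2.6 then splits $\operatorname{ran}\Delta$ orthogonally among the processors.

In both cases, the restriction of $P_tT_j$ to the part of $\operatorname{ran}\Delta$ not assigned to $j$ has norm at most $(50N\sqrt\rho)^{1/2}$. For single steps this follows from (3.8).

Choose orthonormal bases of the assigned subspaces and list them after $e_0=e$, with the pieces in time order. This defines the vectors $e_s$ and their owners, and (i) holds.

In this basis, let $T_j'$ consist of the following entries of $T_j$, with zeros elsewhere:

* the entry $(0,0)$, and the diagonal blocks of all quiet pieces and of all single steps not written by $j$;
* for each piece, the restriction of $P_tT_j$ just estimated, together with its transpose.

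The first group is block diagonal with norm at most $\tau$. Hence
$$\|T_j'\|\le\tau+2J(50N\sqrt\rho)^{1/2}\le2\tau$$
for small $\rho$. Define, on $E$,
$$C_j=qI+(1-\zeta/2)(T_j-T_j').$$
Then (3.2) holds. If $\tau\le\zeta q/8$, the spectrum of $C_j$ lies in $[\zeta q/4,\,1-\zeta q/4]$, and (ii) holds.

**Step 5.** *The cost bound.*

Given the board at time $t_0$, the space $E'$ is fixed and input $j$ is conditioned on $\mathcal A_j(t_0)$. Lemma 2.5(b) shows that, outside an additional event of probability $o(1)$,
$$\operatorname{tr}\varphi(Q_j|_{E'})\le\frac2d\ln\frac1{\mathbb P(\mathcal A_j(t_0))}+\frac\zeta{3N}. \tag{3.9}$$

Write $C=C_j|_{E'}$, $K=(T_j-T_j')|_{E'}$ and $K'=T_j'|_{E'}$. Convexity of $\operatorname{tr}\varphi$ gives
$$\operatorname{tr}\varphi(Q_j|_{E'})\ge\operatorname{tr}\varphi(C)+\frac\zeta2\operatorname{tr}(\varphi'(C)K)+\operatorname{tr}(\varphi'(C)K').$$
The middle term is nonnegative, since $\varphi'(t)$ has the sign of $t-q$.

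By Taylor's formula on the spectrum of $C$, the matrix $\varphi'(C)$ is a scalar multiple of $K$ plus a matrix of trace norm $O_{\zeta,q}(\|K\|_2^2)$. The matrices $K$ and $K'$ have disjoint supports, so $\operatorname{tr}KK'=0$. The last term is therefore $O_{\zeta,q}(h\tau)$, and for small $\tau$ it is at least $-\zeta/(3N)$.

Summing over $j$ and using (3.9) and (3.4) proves (iii). The total exceptional probability is $O(\rho)+o(1)\le\zeta$. □

### 3.3. The exact rate

For a triangular system, let $O_j$ be the projection onto the span of the vectors owned by $j$. Put
$$O_j^\perp=I_E-O_j,\qquad V_j=\frac{O_j^\perp C_jO_j}{\sqrt{q(1-q)}}.$$
By (3.2), $O_j^\perp C_jO_j^\perp=qO_j^\perp$ and $V_j$ is strictly upper triangular. Hence the equation
$$p=e-\lambda\sum_jV_j^Tp \tag{3.10}$$
has a unique solution $p=\sum_sp_se_s$, and $p_0=1$.

**Lemma 3.4.** (a) *Let $E'=\operatorname{span}(e_0,\dots,e_{m_0})$, $U=\sum_{s=1}^{m_0}p_s^2$ and $\delta=1-\eta U/\alpha$. Then $\delta>0$ and*
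$$\sum_j\operatorname{tr}\varphi(C_j|_{E'})\ge\kappa\ln\frac1\delta.$$
(b) *Let $\zeta\in(0,1)$ and $w=e+x'\in E$ with $x'\perp e$. If $\|x'\|^2=\alpha/\eta+O(\zeta)$ and $\|C_jw\|=O(\zeta)$ for all $j$, then $\|w-p\|=O(\sqrt\zeta)$. The resulting constant depends only on $N$, $\alpha$ and the constants in the hypotheses.*

*Proof.* Fix $j$ and write $V=V_j$. The Schur complements of $C_j$ and $I-C_j$ on $\operatorname{ran}O_j$ are
$$A=O_jC_jO_j-(1-q)V^TV,\qquad A'=O_j-O_jC_jO_j-qV^TV.$$
They are positive definite with sum $O_j-V^TV$. Thus $\|V\|<1$. Concavity of $\ln\det$ gives
$$\operatorname{tr}\varphi(C_j)=-q\ln\det\frac Aq-(1-q)\ln\det\frac{A'}{1-q}\ge-\ln\det(I-VV^T). \tag{3.11}$$

(a) Compression to $E'$ gives another triangular system and truncates $p$. We may therefore assume $E'=E$.

Let $a=\lambda O_j^\perp p$, and let $a^{(s)}$ be its truncation to indices at most $s$. Put $\nu_s=Ve_s$ and
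$$M_s=I-\sum_{l\le s}\nu_l\nu_l^T\succ0,\qquad D_j(s)=\langle a^{(s)},M_sa^{(s)}\rangle>0.$$
The vector $\nu_s$ is supported on indices below $s$, and it vanishes unless $j$ owns $s$. If $j$ owns $s$, then (3.10) gives $p_s=-\langle\nu_s,a^{(s-1)}\rangle$. It follows that $D_j(0)=\lambda^2$ and
$$D_j(s)-D_j(s-1)=\begin{cases}-p_s^2,&\text{if $j$ owns $s$},\\ \lambda^2p_s^2,&\text{otherwise.}\end{cases}$$
When $j$ owns $s$, the Cauchy–Schwarz inequality gives
$$\frac{\det M_s}{\det M_{s-1}}=1-\langle\nu_s,M_{s-1}^{-1}\nu_s\rangle\le1-\frac{p_s^2}{D_j(s-1)}=\frac{D_j(s)}{D_j(s-1)}. \tag{3.12}$$

Let index $s\ge1$ occupy an interval of length $p_s^2$ in $[0,U]$, and let $\widetilde D_j$ be the linear interpolation of $D_j$. Its slope is $-1$ on the intervals owned by $j$ and $\lambda^2$ elsewhere. The indicator of the intervals owned by $j$ is therefore $q-(1-q)\widetilde D_j'$. By (3.11) and (3.12),
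$$\operatorname{tr}\varphi(C_j)\ge\int_0^U\frac{q-(1-q)\widetilde D_j'(t)}{\widetilde D_j(t)}\,dt=q\int_0^U\frac{dt}{\widetilde D_j(t)}+(1-q)\ln\frac{\lambda^2}{\widetilde D_j(U)}.$$

Every interval has exactly one owner, so
$$\frac1N\sum_j\widetilde D_j(t)=\lambda^2-\frac{1-\Lambda^2}Nt=\lambda^2\Big(1-\frac{\eta t}\alpha\Big).$$
In particular $\delta>0$. Sum over $j$ and use the convexity of $1/t$ and $-\ln t$:
$$\sum_j\operatorname{tr}\varphi(C_j)\ge\Big(\frac{\alpha^2}{\eta\lambda^2}+N(1-q)\Big)\ln\frac1\delta=\kappa\ln\frac1\delta.$$

(b) Applying $O_j^\perp$ to $C_jw$ gives $V_jw=-\lambda O_j^\perp w+O(\zeta)$. Since $\|V_j\|<1$,
$$\begin{aligned}\|O_jw+\lambda V_j^Tw\|^2&\le\|O_jw\|^2+2\lambda\langle V_jw,O_j^\perp w\rangle+\lambda^2\|O_j^\perp w\|^2\\&=\|O_jw\|^2-\lambda^2\|O_j^\perp w\|^2+O(\zeta).\end{aligned}$$
The right sides sum to $(1-\Lambda^2)\|x'\|^2-N\lambda^2+O(\zeta)=O(\zeta)$. The vectors on the left are mutually orthogonal, so
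$$\Big\|w-e+\lambda\sum_jV_j^Tw\Big\|=O(\sqrt\zeta).$$
Now subtract (3.10). The vector $z=w-p$ is orthogonal to $e$, and hence
$$\Big\|\lambda\sum_jV_j^Tz\Big\|^2\le\lambda^2\sum_j\|O_j^\perp z\|^2=\Lambda^2\|z\|^2.$$
Thus $(1-\Lambda)\|z\|=O(\sqrt\zeta)$. □

**Theorem 3.5.** *Fix $N\ge2$ and $\alpha,\varepsilon\in(0,1)$, and consider the Gaussian problem as $d\to\infty$. Call an output $x$ successful if $\|x-\bar u\|\le\varepsilon\|\bar u\|$. Let*
$$r^*=\frac{N-\alpha}{1-\alpha}\log_2\frac1\varepsilon.$$

(a) *If $r>r^*$, an encoding of Algorithm 1 has cost at most $rd$ for large $d$ and succeeds with probability tending to one.*

(b) *If $r<r^*$, every sequence of protocols of cost at most $rd$ succeeds with probability tending to zero.*

*Proof.* (a) Run $K=\lfloor(2\kappa/\beta)\ln(1/\varepsilon)\rfloor+1$ iterations. By Lemma 3.1, $u_K$ succeeds with probability tending to one.

We encode each message by rejection sampling, as in [15]. Write $D=D_k^{i_k}$ and $g=g_k^{i_k}$. The desired law of $m_k$ is $\mu=\mathcal N(\beta g,\beta(1-\beta)DI/d)$. The law $\nu=\mathcal N(0,\beta DI/d)$ is known to everyone. Since $\|g\|^2\to D$,
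$$\ln\frac{d\mu}{d\nu}(m_k)=\frac d2\Big(\ln\frac1{1-\beta}+\frac{\|m_k\|^2}{\beta D}-\|\xi_k\|^2\Big)=\frac d2\Big(\ln\frac1{1-\beta}+o(1)\Big).$$

Fix $\gamma>0$ and put $L=(1-\beta)^{-d/2}2^{\gamma d}$. The writer scans public independent samples from $\nu$, accepts each with probability $\min\{1,L^{-1}d\mu/d\nu\}$, and writes the first accepted index. The measure $\min\{\mu,L\nu\}$ has mass $1-o(1)$. So the accepted sample has law within $o(1)$ of $\mu$ in total variation, and its index is at most $dL$ with probability $1-o(1)$. If the index is larger, the protocol gives up.

Since $K$ is fixed, the encoded run can be coupled to agree with Algorithm 1 with probability $1-o(1)$. Its cost divided by $d$ tends to
$$K\Big(\frac12\log_2\frac1{1-\beta}+\gamma\Big).$$
This is less than $r$ if first $\beta$ and then $\gamma$ are chosen small.

(b) We may assume $r>0$. Fix a small $\zeta>0$. Pad the given protocol to $\lfloor rd\rfloor$ bits, and let $x$ be its output. Then run a protocol from (a) whose output satisfies $\|x'-\bar u\|\le\zeta$ with probability tending to one. The combined cost is at most $r_1d$, for some $r_1$ independent of $d$.

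Apply Proposition 3.3 with $r_0=r$. The following holds with probability at least $1-\zeta-o(1)$, with implied constants depending only on $N$ and $\alpha$.

Since $Q_j(e+\bar u)=0$, the vector $w=e+x'$ satisfies the hypotheses of Lemma 3.4(b). Thus $\|e+\bar u-p\|=O(\sqrt\zeta)$. Because $e+x\in E'$,
$$\begin{aligned}\|x-\bar u\|^2&\ge\operatorname{dist}(e+\bar u,E')^2\\&\ge\|p-e\|^2-U-O(\sqrt\zeta)\\&\ge\delta\alpha/\eta-O(\sqrt\zeta).\end{aligned}$$
Lemma 3.4(a) and Proposition 3.3(iii) give $\delta\ge2^{-2r/\kappa}e^{-\zeta}$. Now $2^{-2r/\kappa}>\varepsilon^2$ and $\|\bar u\|^2\to\alpha/\eta$. For small $\zeta$ and large $d$, the output $x$ therefore fails on this event. The upper limit of the success probability is at most $\zeta$, which can be taken arbitrarily small. □

### 3.4. Arbitrary monotone inclusions

We return to (1.1), under the following conditions.

(C1) $\Omega$ contains a point $u^*$ with $\|u^*\|\le R$, where $R$ is known.

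(C2) Every $F_i$ is monotone and Lipschitz continuous.

(C3) Every $A_i$ is maximal monotone.

Each $F_i+A_i$ is then maximal monotone, so $\Omega_i$ is closed and convex [4, Proposition 23.39]. Let $\mathcal B(N,d,R,\varepsilon)$ be the least cost of a protocol that, on every such instance, outputs with probability at least $2/3$ a point $x$ satisfying
$$\max_i\operatorname{dist}(x,\Omega_i)\le\varepsilon.$$

We use unbiased rounding, as in [1]. Given $g\in\mathbb R^d$ and $s_0>0$, let $s=2^ls_0\ge\|g\|$ with the integer $l\ge0$ minimal. Round the coordinates of $g$ randomly to adjacent multiples of $s/\sqrt d$, without bias. The result $m$ satisfies
$$\mathbb Em=g,\qquad \mathbb E\|m\|^2\le\|g\|^2+s^2/4\le2\|g\|^2+s_0^2/4. \tag{3.13}$$
The integer vector $\sqrt d\,m/s$ has $\ell_1$ norm at most $2d$. Using signs and unary codes, $m$ takes at most $4d+l+1$ bits.

The next algorithm combines Dykstra-type corrections [5], an extrapolation like that of stochastic primal-dual methods [8], and reweighting in the spirit of [9]. Each processor divides the run into *epochs*.

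**Algorithm 2**

**Step 0.** Put $K=\lceil500\sqrt NR/\varepsilon\rceil$ and $s_0=R/\sqrt K$. Set $u_0=w^i=z^i=0$ and $\ell_i=0$. Perform Steps 1–3 for $k=0,\dots,K-1$.

**Step 1.** Put $\pi_i=4^{\ell_i}/(2N)$, and stop with failure if $\sum_i\pi_i>1$. Compute
$$v_k=u_k-\tfrac14\sum_i\pi_iw^i.$$
Processor $i$ computes $g_k^i=P_{\Omega_i}(v_k+w^i)-v_k$ and adds it to its private vector $z^i$.

**Step 2.** Publicly select processor $i$ with probability $\pi_i$, and nobody with the remaining probability. The selected processor publishes a rounding $m$ of $g_k^i$. Set $u_{k+1}=v_k+m/4$ and $w^i\leftarrow w^i-m/4$. If nobody is selected, set $u_{k+1}=v_k$.

**Step 3.** Each processor writes one bit saying whether $\|z^i\|>2^{-\ell_i}\varepsilon K/4$. If so, its epoch ends: $\ell_i$ increases by one, and $w^i$ and $z^i$ are reset to zero.

**Step 4.** Output $\bar v=K^{-1}\sum_kv_k$.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. If $N\ge2$, $0<\varepsilon\le R/300$ and $d\ge d_0(N,R/\varepsilon)$, then*
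$$c\,d\min\Big\{\frac{\sqrt NR}\varepsilon,\frac{R^2}{\varepsilon^2}\Big\}\le\mathcal B(N,d,R,\varepsilon)\le C\,d\min\Big\{\frac{\sqrt NR}\varepsilon,\frac{R^2}{\varepsilon^2}\Big\}.$$
*The upper bound holds whenever $d\ge N+\log_2(R/\varepsilon)$.*

*Proof.* **Step 1.** *The lower bound.*

Let $N'=\min\{N,\lfloor(R/(200\varepsilon))^2\rfloor\}\ge2$ and $\eta=100\sqrt{N'}\varepsilon/R\le1/2$. Take the Gaussian problem with $N'$ processors and $\alpha=1-\eta$. By scaling $R$ and $\varepsilon$ together, assume $R^2=1.01\,\alpha/\eta$.

For $i\le N'$, let $K_i$ be the intersection of the $i$th Gaussian affine space with the closed ball of radius $R$ about $0$. If this intersection is empty, or if $i>N'$, let $K_i$ be the ball. Give processor $i$ the operators $F_i=0$ and $A_i=N_{K_i}$.

With probability tending to one, $0.98R^2\le\|\bar u\|^2\le R^2$, so (C1) holds. By (2.1), a point $x$ within $\varepsilon$ of every $K_i$ then satisfies
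$$\|x-\bar u\|^2\le(R+\varepsilon)^2-0.98R^2+0.16R^2\le\|\bar u\|^2/4.$$
Apply Theorem 3.5(b) with relative error $1/2$. Since $(N'-\alpha)/\eta>N'/(2\eta)$, for large $d$ we obtain
$$\mathcal B\ge\frac{dN'}{2\eta}=\frac{d\sqrt{N'}R}{200\,\varepsilon}.$$
Finally, $\sqrt{N'}\ge\min\{\sqrt N,R/(300\varepsilon)\}$.

**Step 2.** *The bound $O(dR^2/\varepsilon^2)$.*

Start at $u=0$. Each processor announces whether $\operatorname{dist}(u,\Omega_i)>\varepsilon$. If none does, output $u$. Otherwise the first that does takes the vector $g$ of length $\varepsilon$ pointing toward $P_{\Omega_i}u$. It publishes a rounding $m$ with $s_0=\varepsilon$, and $u$ is replaced by $u+m$.

Since $\langle g,u^*-u\rangle\ge\varepsilon^2$, (3.13) gives
$$\mathbb E\|u+m-u^*\|^2\le\|u-u^*\|^2-\tfrac34\varepsilon^2.$$
The expected number of updates is at most $4R^2/(3\varepsilon^2)$. With probability at least $2/3$ there are at most $4R^2/\varepsilon^2$ updates, each costing $O(d)$ bits.

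**Step 3.** *An energy estimate for Algorithm 2.*

If the algorithm fails, freeze all variables. In a sum over epochs, include all processors, using the final values for completed epochs and the current values for the others. Define
$$\mathcal E_k=\|u_k-u^*\|^2+\sum_{\text{epochs}}\|w\|^2+\frac14\sum_{l<k}\sum_i\pi_i\|g_l^i\|^2,$$
where $\pi_i$ in the last sum has its value at iteration $l$.

The extrapolation satisfies
$$\|v_k-u^*\|^2\le\|u_k-u^*\|^2-\frac12\sum_i\pi_i\langle w^i,v_k-u^*\rangle.$$
The projection inequality $\langle w^i-g_k^i,\,v_k+g_k^i-u^*\rangle\ge0$ gives
$$\langle g_k^i,v_k-u^*-w^i\rangle\le\langle w^i,v_k-u^*\rangle-\|g_k^i\|^2.$$
If $i$ is selected, the update changes $\|v_k-u^*\|^2+\|w^i\|^2$ by $\frac12\langle m,v_k-u^*-w^i\rangle+\frac18\|m\|^2$. By (3.13), the mean change is at most
$$\tfrac12\langle w^i,v_k-u^*\rangle-\tfrac14\|g_k^i\|^2+s_0^2/32.$$
Thus $\mathcal E_k+(K-k)s_0^2/32$ is a nonnegative supermartingale with initial value at most $2R^2$.

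Within an epoch, $\pi_iz^i/4+w^i$ starts at zero and has centered increments. Their conditional second moments are at most $\pi_i(2\|g_k^i\|^2+s_0^2/4)/16$. The energy bound therefore gives, at the end of the run,
$$\mathbb E\sum_{\text{epochs}}\|\pi z/4+w\|^2\le1.02R^2,\qquad \mathbb E\sum_{\text{epochs}}\pi^2\|z\|^2\le32(1.02+2)R^2<100R^2.$$
By the maximal inequality and Markov's inequality, with probability at least $4/5$,
$$\sup_k\mathcal E_k\le20R^2,\qquad \sum_{\text{epochs}}\pi^2\|z\|^2\le1000R^2. \tag{3.14}$$

**Step 4.** *Algorithm 2 succeeds on the event (3.14).*

A completed epoch at level $\ell$ has
$$\pi^2\|z\|^2>\frac{4^\ell\varepsilon^2K^2}{64N^2}\ge3000\,\frac{4^\ell R^2}N.$$
Hence the sum of $4^\ell$ over completed epochs is at most $N/3$. It follows that
$$\sum_i4^{\ell_i}=N+3\sum_{\text{completed}}4^\ell\le2N.$$
So failure does not occur, and $\ell_i\le\log_4(2N)\le\sqrt N$.

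The first bound in (3.14) gives $\|g_k^i\|\le2\|v_k-u^*\|+\|w^i\|\le16R$. A completed epoch therefore overshoots its threshold by at most $16R$, and
$$\Big\|\sum_kg_k^i\Big\|\le\sum_{\ell\ge0}2^{-\ell}\frac{\varepsilon K}4+16R\sqrt N\le\varepsilon K.$$
By convexity, $\bar v+K^{-1}\sum_kg_k^i\in\Omega_i$. Thus $\operatorname{dist}(\bar v,\Omega_i)\le\varepsilon$ for every $i$.

On this event each iteration uses $4d+N+O(\log K)=O(d)$ bits. Cutting the protocol off at the resulting budget gives cost $O(d\sqrt NR/\varepsilon)$. □

**Remark 3.7.** If $F_i$ is $1$-Lipschitz, the forward-backward residual $\|x-(I+A_i)^{-1}(x-F_ix)\|$ is at most $3\operatorname{dist}(x,\Omega_i)$. On the instances in Step 1 it equals the distance. For such operators, Theorem 3.6 therefore also holds with the largest residual in place of the largest distance.

## 4. Numerical Illustration

Table 1 evaluates the formula of Theorem 3.5. Its entries are limits as $d\to\infty$; no experiments were run.

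TABLE 1. Bits per coordinate needed for each halving of the relative error.

| | $\alpha=0.5$ | $\alpha=0.9$ | $\alpha=0.99$ |
|---|---|---|---|
| $N=2$ | 3 | 11 | 101 |
| $N=10$ | 19 | 91 | 901 |
| $N=100$ | 199 | 991 | 9901 |

A single processor that knew $\bar u$ would need one bit per coordinate for each halving. The rest is the cost of dividing the equations among processors.

The optimum is approached by many coarse messages. Apart from rounding the number of iterations, the cost bound in the proof of Theorem 3.5(a) exceeds the optimum by the factor $\beta^{-1}\ln(1/(1-\beta))$. For $\beta=1/2$, each message uses half a bit per coordinate and the factor is about $1.39$. For $\beta=0.1$ it is about $1.05$.

## 5. Conclusions

For evenly divided, underdetermined Gaussian affine inclusions, we found the exact asymptotic communication rate for computing the minimum-norm common solution. Multi-step inertia with farthest-point selection attains it. For arbitrary monotone inclusions in sufficiently high dimension, we found the randomized cost of approximate feasibility up to absolute constants.

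Both lower bounds fix the other parameters before letting the dimension grow, and we give no explicit value of $d_0$. The upper bounds count communication only. They use exact local projections, and the encoder that attains the exact constant takes time exponential in $d$. An efficient encoder with the same rate, and the exact constant in the worst case, remain open.
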